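# On the spectral norm error of global randomized block Kaczmarz algorithms for matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global randomized block Kaczmarz methods for $AXB=C$ never increase the Frobenius norm of the error. We ask how large the error can become in the spectral norm. For a $p\times q$ unknown and blocks of at most $\tau_1$ rows and $\tau_2$ columns, we prove that the expected fourth power of the Schatten 4-norm of the error is at most $c(\tau_1q+\tau_2p)\|X_0-X_*\|_2^4$ at every iteration. The constant depends only on the relaxation parameter. For a $d\times d$ unknown and block size $\tau\le d^{1-\varepsilon}$, this order is optimal. In the spectral norm, the worst-case root mean square growth factor has exact order $d^{1/4}$ for the method that uses one row and one column. With large blocks it reaches $d^{1/2-\varepsilon}$, even when $A$ and $B$ have bounded condition numbers.

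**Key words.** Matrix equations, Randomized block Kaczmarz, Spectral norm, Transient growth, Schatten norm

**AMS subject classifications.** 15A24, 15A60, 60B20, 65F45

## 1. Introduction

We study the iterative solution of the consistent matrix equation
$$AXB=C,\tag{1.1}$$
with $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{q\times n}$ and minimal norm solution $X_*=A^\dagger CB^\dagger$. Extending the randomized Kaczmarz method [12], Niu and Zheng [10] introduced the global randomized block Kaczmarz (GRBK) method. It draws index sets $I_k$ and $J_k$ independently and sets
$$X_{k+1}=X_k+A_{I_k,:}^\dagger(C_{I_k,J_k}-A_{I_k,:}X_kB_{:,J_k})B_{:,J_k}^\dagger .$$
The case $|I_k|=|J_k|=1$ is called GRK. They also gave averaged variants with constant and adaptive stepsizes, GRABK-c and GRABK-a.

The convergence estimates in [10] use the Frobenius norm. So do those for later sketch-and-project [2], alternating [14] and greedy [13] methods, possibly with weights. For linear systems there are now higher moment bounds [1] and last-iterate residual bounds free of condition numbers [4, 5]. Applied to (1.1), these treat the error as a vector and do not distinguish its singular values. The Schatten norm theory of random matrix products [8] concerns factors that act on one side.

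The spectral norm of $X_k-X_*$ is what controls the errors in the singular values of $X_k$ and in products $X_ky$. For the one-sided equation $AX=C$, a Kaczmarz step multiplies the error by an orthogonal projector, so this norm cannot increase. A GRBK step erases a corner of the error in suitable bases, which can increase it. For a $d\times d$ unknown, the Frobenius theory limits the total growth to a factor $\sqrt d$, and we know of no better bound in the literature. In this paper we ask how much of this growth can occur, and how the answer depends on the block size.

### 1.1. Notation

We write $[m]=\{1,\dots,m\}$. The spectral, Frobenius and Schatten 4-norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|X\|_{S_4}=\|XX^T\|_F^{1/2}\ge\|X\|_2$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, the semidefinite order is $\preceq$, and $|X|=(X^TX)^{1/2}$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on the parameter $\eta$ below, and $a\asymp b$ if also $b\lesssim a$. A subscript on $\mathbb E$ lists the only variables that are averaged.

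### 1.2. Kronecker product

We identify $\mathcal H=\mathbb R^{p\times q}$ with $\mathbb R^p\otimes\mathbb R^q$, so that $(Y\otimes Z)X=YXZ^T$. The error $E_k=X_k-X_*$ then satisfies
$$E_{k+1}=(I-\eta\Pi_k)E_k,\qquad 0<\eta<2,\tag{1.2}$$
where $E_0$ is fixed and the $\Pi_k$ are independent copies of $\Pi=P\otimes Q$. Throughout, $P$ and $Q$ are **independent**, take finitely many values, and satisfy
$$0\preceq P\preceq I,\quad 0\preceq Q\preceq I,\quad \operatorname{rank}P\le\tau_1,\quad\operatorname{rank}Q\le\tau_2,\tag{1.3}$$
with $\tau_1,\tau_2\ge1$. For GRBK we have $\eta=1$, $P=A_{I,:}^\dagger A_{I,:}$ and $Q=B_{:,J}B_{:,J}^\dagger$. For GRABK-c we have $P=A_{I,:}^TA_{I,:}/(\beta^2\|A_{I,:}\|_F^2)$ with $\beta=\max_I\|A_{I,:}\|_2/\|A_{I,:}\|_F$, and similarly for $Q$. Put
$$M=\mathbb EP,\qquad N=\mathbb EQ,\qquad\Lambda=\mathbb E\Pi=M\otimes N,\qquad\Delta=\tau_1q+\tau_2p .$$

### 1.3. Contributions

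Our main result (Theorem 3.2) is the estimate
$$\mathbb E\|X_k-X_*\|_{S_4}^4\le c_\eta\,(\tau_1q+\tau_2p)\,\|X_0-X_*\|_2^4 ,$$
valid for all $A$, $B$, $k$ and all sampling distributions. Together with the examples of Theorem 4.1, it gives the following for a $d\times d$ unknown and block size $\tau$.

- For GRK, the worst-case root mean square growth of the spectral norm has exact order $d^{1/4}$.
- For $\tau=d^{1-1/L}$ with $L$ a fixed positive integer, it has exact order $(\tau d)^{1/4}$. For unrestricted blocks it is $d^{1/2-o(1)}$.
- The Schatten 4-norm estimate has the optimal order for every $\tau\le d^{1-\varepsilon}$.

### 1.4. Outline

Section 2 estimates second and fourth moments of the error. Section 3 proves the upper bound, and Section 4 constructs equations that attain it. Section 5 concludes.

## 2. The moments of the error

Until the last step of the proof of Theorem 3.2, we assume that $\|E_0\|_2=1$ and that $M,N$ are positive definite. Let $E(t)$ be the error when the steps (1.2) occur at the times of a Poisson process of rate $1/\eta$. The symbol $\Pi$ always denotes a fresh sample. From
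$$I-(I-\eta\Pi)^2\succeq\eta(2-\eta)\Pi\tag{2.1}$$
we obtain, for every starting matrix,
$$\int_0^\infty\mathbb E\langle E(t),\Lambda E(t)\rangle\,dt\le\frac{\|E_0\|_F^2}{2-\eta}.\tag{2.2}$$

### 2.1. The second moments

Let $\phi_a(x)=x^ae^{-x}$. For an operator $\sigma$ on $\mathcal H$, define the order-preserving maps
$$\mathcal E^a_w\sigma=\phi_a(w\Lambda)\,\sigma\,\phi_a(w\Lambda),\qquad \mathcal W\sigma=\Lambda^{1/4}\sigma\Lambda^{1/4},\qquad\Phi\sigma=\mathbb E[\Pi\sigma\Pi].$$
Note that $\mathcal W\mathcal E_w^a=\mathcal E^a_w\mathcal W=w^{-1/2}\mathcal E_w^{a+1/4}$. Let $\rho_t$ and $\Sigma_t$ be the second moment and covariance operators of $E(t)$. Then $\mathbb EE(t)=e^{-t\Lambda}E_0$ and $\dot\rho=-\Lambda\rho-\rho\Lambda+\eta\Phi\rho$, so
$$\rho_t=\mathcal E_t^0\rho_0+\Sigma_t,\qquad\Sigma_t=\eta\int_0^t\mathcal E^0_{t-s}\Phi\rho_s\,ds.\tag{2.3}$$

Put $\hat P=M^{-1/4}PM^{-1/4}$ and $S_1(Y)=\mathbb E[\hat PY\hat P]$, and define $S_2$ from $Q,N$ in the same way. Independence of $P$ and $Q$ gives
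$$\Phi=\mathcal WS\mathcal W,\qquad S=S_1\otimes S_2 .$$
This symmetrization is borrowed from quantum Markov semigroups [7]. We measure an operator $\sigma\succeq0$ by
$$\nu(\sigma)=\max\{\operatorname{tr}[\sigma(Y\otimes Z)]:\ Y,Z\succeq0\text{ complex Hermitian},\ \|Y\|_F,\|Z\|_F\le1\}.$$
The functional $\nu$ is monotone and subadditive, and it is invariant under conjugation by a Kronecker product of unitaries. Also $\nu(\rho_0)\le1$, since $\operatorname{tr}(E_0^TYE_0Z^T)\le\|Y\|_F\|Z\|_F$.

**Lemma 2.1.** *Let $\sigma\succeq0$ and $a,w,r>0$.*

(i) *$\nu(S\sigma)\le\nu(\sigma)$. Moreover, $\mathbb E\|P^{1/2}HP^{1/2}\|_F^2\le\|M^{1/4}HM^{1/4}\|_F^2$ for symmetric $H$, and likewise for $Q,N$.*

(ii) *$\nu(\mathcal E^a_w\sigma)\le c_a^2\,\nu(\sigma)$ and $\|\phi_a(w\Lambda)E_0\|_2\le c_a$, where $c_a$ depends only on $a$.*

(iii) *$\nu\big(\int_0^\infty\mathcal E_w^a\sigma\,\frac{dw}w\big)\le4^{-a}\Gamma(2a)\,\nu(\sigma)$.*

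(iv) *For any matrices $F,H\succeq0$ of the same size,*
$$e^{-rF}He^{-rF}\preceq3\sum_{j=0}^1\int_{r/2}^r\phi_j(wF)H\phi_j(wF)\,\frac{dw}w .$$

*Proof.* (i) The map $S_1$ preserves order, and $S_1(M^{1/2})=M^{-1/4}\mathbb E[P^2]M^{-1/4}\preceq M^{1/2}$. Every Hermitian matrix lies between two multiples of $M^{1/2}$, so the powers of $S_1$ are bounded. Since $S_1$ is self-adjoint, it is a contraction in the Frobenius norm. The same holds for $S_2$, which proves the first claim. For the second, $\mathbb E\operatorname{tr}(PHPH)=\langle\hat H,S_1\hat H\rangle$ with $\hat H=M^{1/4}HM^{1/4}$.

(ii) As in [3], we use Mellin inversion:
$$\phi_a(w\Lambda)=\frac1{2\pi}\int_{\mathbb R}\Gamma(a+i\xi)\,w^{-i\xi}\,M^{-i\xi}\otimes N^{-i\xi}\,d\xi .$$
Apply the triangle inequality to the seminorms $K\mapsto\|(Y\otimes Z)^{1/2}K\sigma^{1/2}\|_F$ and $K\mapsto\|KE_0\|_2$. Both claims follow, with $c_a=\frac1{2\pi}\int|\Gamma(a+i\xi)|\,d\xi$.

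(iii) By Plancherel's theorem, applied entrywise in an eigenbasis of $\Lambda$, the integral equals $\frac1{2\pi}\int|\Gamma(a+i\xi)|^2\Lambda^{-i\xi}\sigma\Lambda^{i\xi}d\xi$. The total weight is $\int_0^\infty\phi_a(x)^2\frac{dx}x=4^{-a}\Gamma(2a)$.

(iv) Let $H_w=e^{-wF}He^{-wF}$. Since $(I+wF)H_w(I+wF)\succeq0$, the derivative of $(2w/r-1)H_w$ on $[r/2,r]$ is at most $\frac3w(H_w+w^2FH_wF)$. Integration gives the claim. ∎

**Lemma 2.2.** *For every $t>0$ there is $G_t\succeq0$ such that $\nu(G_t)\lesssim t^{-1/2}$ and $\mathcal W\rho_s\preceq G_t$ for all $s\in[t/2,t]$. Moreover, $\nu(\Sigma_t)\lesssim1$.*

*Proof.* Iterating (2.3) gives
$$\rho_s=\sum_{j\ge0}\eta^j\int_{s_0+\dots+s_j=s}\mathcal E^0_{s_j}\Phi\cdots\Phi\,\mathcal E^0_{s_0}\rho_0 ,$$
where all $s_i\ge0$ and the measure is Lebesgue measure in any $j$ of the variables. Put
$$\mathcal A=\int_0^t\mathcal E_w^0\,dw,\qquad\mathcal B=6\int_0^t(\mathcal E_w^0+\mathcal E^1_w)\,dw .$$
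Multiply the $j$th term by $s=\sum_is_i$. In the summand containing $s_i$, use $s_i\mathcal E^0_{s_i}\sigma\preceq\mathcal B\sigma$, which follows from Lemma 2.1(iv). Then let each of the other variables range over $[0,t]$. For all $s\le t$ this gives
$$s\,\mathcal W\rho_s\preceq\sum_{j\ge0}\eta^j\sum_{i=0}^j(\mathcal W\mathcal K_j\mathcal W)S\cdots(\mathcal W\mathcal K_1\mathcal W)S\,\mathcal W\mathcal K_0\,\rho_0,\tag{2.4}$$
where $\mathcal K_i=\mathcal B$ and the other factors $\mathcal K_l$ equal $\mathcal A$.

By Lemma 2.1(iii), the maps $\mathcal W\mathcal A\mathcal W$ and $\mathcal W\mathcal B\mathcal W$ multiply $\nu$ by at most $1/2$ and $9/2$, respectively. By (ii), the maps $\mathcal W\mathcal A$ and $\mathcal W\mathcal B$ multiply it by $O(\sqrt t)$. Hence the right side of (2.4) has
$$\nu\lesssim\sqrt t\,\sum_j(j+1)(\eta/2)^j\lesssim\sqrt t .$$
We take $G_t$ to be $2/t$ times that right side.

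Finally, $\Sigma_t=\eta\int_0^t(t-s)^{-1/2}\mathcal E_{t-s}^{1/4}S\mathcal W\rho_s\,ds$. Therefore $\nu(\Sigma_t)\lesssim\int_0^t(t-s)^{-1/2}s^{-1/2}ds=\pi$. ∎

**Lemma 2.3.** *We have $\int_0^\infty\mathbb E_\Pi[(\operatorname{tr}\Pi\rho_t)^2]\,dt\lesssim\Delta$.*

*Proof.* Write $\operatorname{tr}\Pi\rho_t=\operatorname{tr}\Pi\Sigma_t+\langle X,\Pi X\rangle$ with $X=e^{-t\Lambda}E_0$. By Lemma 2.2, $\operatorname{tr}\Pi\Sigma_t\lesssim\|P\|_F\|Q\|_F\le\sqrt{\tau_1\tau_2}$. By (2.2), the first term therefore contributes $\lesssim\sqrt{\tau_1\tau_2}\|E_0\|_F^2$.

For the second term, $P^{1/2}XQ^{1/2}$ has rank at most $\sqrt{\tau_1\tau_2}$. Applying Lemma 2.1(i) once to $P$ and once to $Q$ gives
$$\mathbb E\langle X,\Pi X\rangle^2\le\sqrt{\tau_1\tau_2}\,\mathbb E\|P^{1/2}XQ^{1/2}\|_{S_4}^4\le\sqrt{\tau_1\tau_2}\,\|M^{1/4}XN^{1/4}\|_{S_4}^4 .$$
Here $M^{1/4}XN^{1/4}=t^{-1/4}\phi_{1/4}(t\Lambda)E_0$, and Lemma 2.1(ii) gives
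$$\int_0^\infty\|\phi_{1/4}(t\Lambda)E_0\|_{S_4}^4\frac{dt}t\lesssim\int_0^\infty\|\phi_{1/4}(t\Lambda)E_0\|_F^2\frac{dt}t\lesssim\|E_0\|_F^2 .$$
The lemma follows, because $\sqrt{\tau_1\tau_2}\|E_0\|_F^2\le\sqrt{\tau_1\tau_2pq}\le\Delta$. ∎

### 2.2. The fourth moments

We compare one run of the algorithm with two independent runs by varying the fraction of steps that the two runs share. Such an interpolation also underlies the covariance identities for Poisson processes [9]. Let $\mathcal V$ be the span of the operators $F\otimes F'$ on $\mathcal H\otimes\mathcal H$ with $F,F'$ real symmetric.

**Lemma 2.4.** (i) *We have $\int_0^\infty\mathbb E\langle E(t),\Pi E(t)\rangle^2dt\lesssim\Delta$.*

(ii) *Let $Z(s,s')\in\mathcal V$ be measurable, with $0\preceq Z(s,s')\preceq\Lambda\otimes\Lambda$. For paths $u,v$ in $\mathcal H$, put*
$$\mathcal Q(u,v)=\int_0^t\!\!\int_0^t\langle u_s\otimes v_{s'},Z(s,s')(u_s\otimes v_{s'})\rangle\,ds\,ds' .$$
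*If $E'$ is an independent copy of $E$, then $\mathbb E\mathcal Q(E,E)\lesssim\mathbb E\mathcal Q(E,E')+\Delta$.*

*Proof.* Put
$$R_0=I,\quad R_1=(I-\eta\Pi)\otimes I,\quad R_2=I\otimes(I-\eta\Pi),\quad R_3=R_1R_2 .$$
For $\theta\in[0,1]$, start $U_s=u_s\otimes v_s$ at $E_0\otimes E_0$. At rate $\kappa_i$, multiply it by a fresh copy of $R_i$, where $\kappa_1=\kappa_2=(1-\theta)/\eta$ and $\kappa_3=\theta/\eta$. Both $u$ and $v$ have the law of $E$. They are independent for $\theta=0$ and equal for $\theta=1$.

For measurable $Z_s\in\mathcal V$ with $0\preceq Z_s\preceq\Lambda\otimes I$, let
$$f(\theta)=\int_0^t\mathbb E\langle U_s,Z_sU_s\rangle ds,\qquad g(\theta)=\int_0^t\mathbb E\langle U_s,(\Pi\otimes\Pi)U_s\rangle ds .$$
We claim that
$$|f'(\theta)|\lesssim\sqrt{\frac{f(\theta)g(\theta)}{\theta(1-\theta)}}.\tag{2.5}$$

Let $\mathcal L_\theta K=\sum_{i=1}^3\kappa_i\mathbb E[R_iKR_i-K]$ and $K_s=\int_s^te^{(s'-s)\mathcal L_\theta}Z_{s'}\,ds'$. Then $K_s\in\mathcal V$, $K_t=0$ and $\dot K_s=-Z_s-\mathcal L_\theta K_s$. Duhamel's formula gives
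$$f'(\theta)=\frac1\eta\int_0^t\mathbb E\langle U_s,(R_3K_sR_3-R_1K_sR_1-R_2K_sR_2+K_s)U_s\rangle\,ds .$$
For $K_s=F\otimes F'$, the inner product factors as
$$\langle\eta\Pi u_s,F(2I-\eta\Pi)u_s\rangle\,\langle\eta\Pi v_s,F'(2I-\eta\Pi)v_s\rangle,$$
because $F$ and $F'$ are symmetric. Writing $y_i=K_sR_iU_s$, we obtain by linearity
$$f'(\theta)=\eta\sum_{i=0}^3\int_0^t\mathbb E\langle U_s,(\Pi\otimes\Pi)y_i\rangle\,ds.\tag{2.6}$$

To bound the $y_i$, put $d_i=\|y_0\|^2+\|y_i\|^2-2\langle y_0,R_iy_i\rangle$. Differentiating $\mathbb E\langle U_s,K_s^2U_s\rangle$ gives
$$\frac d{ds}\mathbb E\|y_0\|^2=\sum_{i=1}^3\kappa_i\mathbb Ed_i-2\mathbb E\langle y_0,Z_sU_s\rangle .$$
Since $K_t=0$, integration and the Cauchy–Schwarz inequality yield
$$\mathcal D:=\sum_{i=1}^3\kappa_i\int_0^t\mathbb Ed_i\,ds\le2\sqrt{f\,b},\qquad b:=\int_0^t\mathbb E\langle y_0,(\Lambda\otimes I)y_0\rangle ds .$$
Completing the square in two ways gives
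$$d_i\ge\langle y_0,(I-R_i^2)y_0\rangle,\qquad d_i\ge\langle y_i,(I-R_i^2)y_i\rangle .$$
By (2.1), $I-R_i^2$ dominates $\eta(2-\eta)\Pi\otimes I$ for $i=1,3$, and it dominates $\eta(2-\eta)\Pi\otimes\Pi$ for $i=1,2,3$.

As $\kappa_1+\kappa_3=1/\eta$, the first bound on $d_i$ gives $\mathcal D\ge(2-\eta)b$. Hence $b\lesssim f$ and $\mathcal D\lesssim f$. The second bound now gives
$$\int_0^t\mathbb E\langle y_i,(\Pi\otimes\Pi)y_i\rangle ds\lesssim f/\kappa_i\qquad(i=1,2,3).$$
For $i=0$ this integral is at most $b$. The Cauchy–Schwarz inequality in (2.6) proves (2.5).

The weight $(\theta(1-\theta))^{-1/2}$ is integrable. The choice $Z_s=\mathbb E[\Pi\otimes\Pi]$ makes $f=g$, so Gronwall's inequality and Lemma 2.3 give $g(\theta)\lesssim g(0)\lesssim\Delta$. Taking $\theta=1$ and $t\to\infty$ proves (i). For general $Z_s$, integrating (2.5) then gives
$$f(1)\lesssim f(0)+\Delta.\tag{2.7}$$

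For (ii), consider the part $s\le s'$ of $\mathcal Q(u,v)$. Let $\Xi_r$ be the random product of the factors $I-\eta\Pi$ applied to $v$ during a time interval of length $r$. Its law does not depend on $\theta$. Conditioning at time $s$ shows that this part has expectation $f(\theta)$, with
$$Z_s=\int_s^t\mathbb E\big[(I\otimes\Xi_{s'-s})^TZ(s,s')(I\otimes\Xi_{s'-s})\big]ds'\in\mathcal V .$$
By (2.2), $0\preceq(2-\eta)Z_s\preceq\Lambda\otimes I$, so (2.7) applies after rescaling. The part $s>s'$ is treated by exchanging $u$ and $v$. ∎

## 3. The upper bound for the error growth

Fix $t>0$ and put $D_s=e^{-(t-s)\Lambda}\Pi E(s)\in\mathcal H$. The fluctuations of $E(t)$ are controlled by the row and column variances
$$V=\int_0^t\mathbb E_\Pi[D_sD_s^T]\,ds,\qquad V'=\int_0^t\mathbb E_\Pi[D_s^TD_s]\,ds .$$

**Lemma 3.1.** *We have $\mathbb E\|V\|_F^2+\mathbb E\|V'\|_F^2\lesssim\Delta$.*

*Proof.* By transposition it suffices to treat $V$. Let $(f_b)_{b\in[q]}$ be an orthonormal basis with $Nf_b=\mu_bf_b$. For $w>0$ and a path $u$, define
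$$\mathcal J_{w,b}=\{s\in[0,t]:w\le(t-s)\mu_b\le2w\},$$
$$N_{w,s}=\sum_{b:\,s\in\mathcal J_{w,b}}\mathbb E[Qf_bf_b^TQ],\qquad H_w[u]=\int_0^tu_sN_{w,s}u_s^T\,ds .$$
For $s<t$ we have $\int_0^\infty N_{w,s}\frac{dw}w=(\ln2)\,\mathbb E[Q^2]\preceq N$. Since $D_sf_b=e^{-(t-s)\mu_bM}PE(s)Qf_b$, Lemma 2.1(iv) gives $V\preceq3(V_0+V_1)$, where
$$V_a=\int_0^\infty\phi_a(wM)\,\mathbb E_P\big[PH_w[E]P\big]\,\phi_a(wM)\,\frac{dw}w .$$

Fix $a\in\{0,1\}$. Let $P'$ be an independent copy of $P$, and put
$$O=P^{1/2}\phi_a(wM)\phi_a(w'M)P'^{1/2},\quad F[u]=P^{1/2}H_w[u]P^{1/2},\quad F'[v]=P'^{1/2}H_{w'}[v]P'^{1/2}.$$
The singular value decomposition gives $(x^TOy)^2\le(x^T|O^T|x)(y^T|O|y)$. Thus $\operatorname{tr}(FOF'O^T)\le\operatorname{tr}(F|O^T|)\operatorname{tr}(F'|O|)$, and so $\|V_a\|_F^2\le\mathcal Q(E,E)$ for
$$\mathcal Q(u,v)=\iint\mathbb E_{P,P'}\big[\operatorname{tr}(F[u]\,|O^T|)\operatorname{tr}(F'[v]\,|O|)\big]\frac{dw\,dw'}{ww'} .$$
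This form has the kernel
$$Z(s,s')=\iint\mathbb E_{P,P'}\Big[\big(P^{1/2}|O^T|P^{1/2}\otimes N_{w,s}\big)\otimes\big(P'^{1/2}|O|P'^{1/2}\otimes N_{w',s'}\big)\Big]\frac{dw\,dw'}{ww'} .$$
It lies in $\mathcal V$, and $0\preceq Z\preceq\Lambda\otimes\Lambda$ because $\|O\|_2\le1$. By Lemma 2.4(ii), it remains to prove $\mathbb E\mathcal Q(E,E')\lesssim\tau_1q$.

Put
$$\bar H_w=\mathbb EH_w[E],\qquad \bar F=P^{1/2}\bar H_wP^{1/2},\qquad h(w)=\|M^{1/4}\bar H_wM^{1/4}\|_F .$$
From $\phi_a\le1$ and $x\phi_a(x)^2\le1$ we get $\mathbb E_{P'}[OO^T]\preceq\frac2{w+w'}I$. Since $\operatorname{rank}\bar F\le\tau_1$, Lemma 2.1(i) gives
$$\mathbb E_{P,P'}\big[(\operatorname{tr}\bar F|O^T|)^2\big]\le\tau_1\mathbb E_{P,P'}\operatorname{tr}(\bar FOO^T\bar F)\le\frac{2\tau_1h(w)^2}{w+w'} .$$
The primed factor satisfies the corresponding bound. The Cauchy–Schwarz inequality and Hilbert's integral inequality yield
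$$\mathbb E\mathcal Q(E,E')\le2\tau_1\iint\frac{h(w)h(w')}{w+w'}\frac{dw\,dw'}{ww'}\le2\pi\tau_1\int_0^\infty\frac{h(w)^2}{w^2}dw.\tag{3.1}$$

To estimate $h$, take $Y\succeq0$ with $\|Y\|_F=1$. Then
$$\langle Y,M^{1/4}\bar H_wM^{1/4}\rangle=\sum_b\mu_b^{1/2}\int_{\mathcal J_{w,b}}\operatorname{tr}\big[(\mathcal W\rho_s)\big(Y\otimes S_2(f_bf_b^T)\big)\big]ds .$$
Let $t_l=2^{-l}t$ and $\mathcal I_l=[t_l/2,t_l]$ for $l\ge0$. On $\mathcal I_l$, replace $\mathcal W\rho_s$ by $G_{t_l}$ from Lemma 2.2, and move the sum over $b$ inside the contraction $S_2$. With $|\cdot|$ denoting length, this gives
$$h(w)\lesssim\sum_{l\ge0}t_l^{-1/2}\Big(\sum_b\mu_b|\mathcal I_l\cap\mathcal J_{w,b}|^2\Big)^{1/2}.$$
The substitution $w=\mu_bz$ shows that
$$\mu_b\int_0^\infty|\mathcal I_l\cap\mathcal J_{w,b}|^2\frac{dw}{w^2}=\int_0^\infty\big|\mathcal I_l\cap[t-2z,t-z]\big|^2\frac{dz}{z^2}\le\frac{t_l^2}t .$$
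Indeed, for $l=0$ the length is at most $z$ and vanishes when $z>t/2$. For $l\ge1$ it is at most $t_l/2$ and vanishes when $z<t/4$. By Minkowski's inequality,
$$\Big(\int_0^\infty\frac{h(w)^2}{w^2}dw\Big)^{1/2}\lesssim\sqrt q\,\sum_{l\ge0}2^{-l/2}\lesssim\sqrt q .$$
Substituting this into (3.1) proves the lemma. ∎

We also need Macaev's theorem [6, Chapter III]: there is an absolute constant $c$ such that the upper triangular part of any square matrix $X$ has Schatten 4-norm at most $c\|X\|_{S_4}$.

**Theorem 3.2.** *Let $E_k=X_k-X_*$ satisfy (1.2) and (1.3), with $P$ and $Q$ independent. This includes GRK, GRBK and GRABK-c. There is a constant $c_\eta$, depending only on $\eta$, such that for every $k\ge0$,*
$$\mathbb E\|X_k-X_*\|_2^4\le\mathbb E\|X_k-X_*\|_{S_4}^4\le c_\eta\,(\tau_1q+\tau_2p)\,\|X_0-X_*\|_2^4.\tag{3.2}$$

*Proof.* **Step 1: the mean.** Let $\lambda_a$ be the eigenvalues of $M$. In eigenbases of $M$ and $N$, the map $e^{-t\Lambda}$ multiplies entry $(a,b)$ by $\mathbb P(t\lambda_a<\xi/\mu_b)$, where $\xi$ is a standard exponential variable. For fixed $\xi$, sort the $p+q$ numbers $t\lambda_a$ and $\xi/\mu_b$. Place the rows and columns of $E_0$ at the corresponding positions of a zero matrix of order $p+q$. For almost every $\xi$, keeping the entries with $t\lambda_a<\xi/\mu_b$ is then a triangular truncation. Macaev's theorem gives
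$$\|e^{-t\Lambda}E_0\|_{S_4}^4\lesssim\min(p,q)\le\Delta .$$

**Step 2: continuous time.** We use a direct fourth-power version of the noncommutative martingale inequalities [11]. For $\psi(X)=\|XX^T\|_F^2$, expansion gives
$$\psi(X+D)-\psi(X)-\psi'(X)D\le2\langle XX^T,DD^T\rangle+8\langle X^TX,D^TD\rangle+2\|D\|_F^4 .$$
Let $\mathcal F_s$ be the history up to time $s$. The martingale $Y_s=\mathbb E[E(t)\mid\mathcal F_s]=e^{-(t-s)\Lambda}E(s)$ has jumps $-\eta D_s$ at rate $1/\eta$. It satisfies $Y_sY_s^T\preceq\mathbb E[E(t)E(t)^T\mid\mathcal F_s]$, and similarly for $Y_s^TY_s$. For $x=\mathbb E\psi(E(t))$, Dynkin's formula therefore gives
$$x\lesssim\psi(Y_0)+\mathbb E\langle E(t)E(t)^T,V\rangle+\mathbb E\langle E(t)^TE(t),V'\rangle+\int_0^t\mathbb E\|D_s\|_F^4ds .$$
Here $\|D_s\|_F^2\le\langle E(s),\Pi E(s)\rangle$. Step 1 and Lemmas 2.4(i) and 3.1 imply $x\lesssim\Delta+\sqrt{x\Delta}$. Hence
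$$\mathbb E\|E(t)\|_{S_4}^4\lesssim\Delta\qquad(t>0).\tag{3.3}$$

**Step 3: a fixed number of steps.** The case $k=0$ is clear. For $k\ge1$, a Poisson variable of mean $k$ lies in $[k-\sqrt k,k]$ with probability at least an absolute positive constant. By (3.3) with $t=\eta k$, there is an integer $0\le l\le\sqrt k$ such that $\mathbb E\|E_{k-l}\|_{S_4}^4\lesssim\Delta$.

Choose a set $\mathcal S$ of $l$ of the first $k$ steps uniformly at random, and let $\tilde E_j$ be the sequence obtained by skipping them. Then $\tilde E_k$ has the law of $E_{k-l}$. Put $z_j=\tilde E_j-E_j$. If $j\notin\mathcal S$, then $\|z_{j+1}\|_F\le\|z_j\|_F$. If $j\in\mathcal S$, then $z_{j+1}=z_j+\eta\Pi_jE_j$, and
$$\|z_{j+1}\|_F^2-\|z_j\|_F^2\le2\eta\langle\tilde E_j,\Pi_jE_j\rangle-\eta(2-\eta)\langle E_j,\Pi_jE_j\rangle\le\frac\eta{2-\eta}\langle\tilde E_j,\Pi_j\tilde E_j\rangle .$$

Given $\mathcal S$, the matrix $\tilde E_j$ is independent of $\Pi_j$ and has the law of $E_i$, where $i$ counts the retained steps before $j$. By symmetry, each $i\in\{0,\dots,k-l\}$ corresponds on average to $l/(k-l+1)$ skipped steps. The Cauchy–Schwarz inequality gives
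$$\mathbb E\|z_k\|_F^4\lesssim\frac{l^2}{k-l+1}\sum_{i\ge0}\mathbb E\langle E_i,\Pi E_i\rangle^2\le\frac2\eta\int_0^\infty\mathbb E\langle E(t),\Pi E(t)\rangle^2dt\lesssim\Delta .$$
Since $\|E_k\|_{S_4}\le\|\tilde E_k\|_{S_4}+\|z_k\|_F$, we obtain (3.2).

**Step 4: singular means.** With probability $\varepsilon$, replace $P$ by the projector onto a uniformly chosen coordinate axis. Do the same independently for $Q$. The new matrices satisfy (1.3) and have positive definite means. For fixed $k$, the expectations in (3.2) are polynomials in $\varepsilon$, so we may let $\varepsilon\to0$. The normalization of $E_0$ is removed by homogeneity. ∎

**Remark 3.3.** For $p=q=d$ and $\tau_1=\tau_2=\tau$, estimate (3.2) bounds the root mean square growth of the spectral norm by a constant times $(\tau d)^{1/4}$. This has smaller order than the Frobenius bound $\sqrt d$ whenever $\tau=o(d)$.

**Remark 3.4.** Independence of the two indices is essential. Let $A$ have the rows $(e_0\pm e_i)^T$ for $i\in[d]$, let $B$ be the identity of order $d$, and let column $i$ of $E_0$ be $e_i$. Draw $i$ and the sign uniformly, and pair the row $(e_0\pm e_i)^T$ with column $i$. The marginal distributions are those of GRK. After $d$ steps, each column has been used exactly once with probability at least $1/e$, and then it has the entry $\pm\frac12$ in row $0$. Hence $\mathbb E\|E_d\|_2^2\ge d/(4e)$, whereas independent sampling gives $O(\sqrt d)$.

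## 4. The worst-case matrix equations

The following examples use the partition sampling of [10], in which each block is drawn with probability proportional to its squared Frobenius norm. The error starts as an identity block. In $L$ stages, a part of it is gathered into a single random rank-one direction.

**Theorem 4.1.** *Let $\delta\ge2$ and $L,r\ge1$ be integers, and put $\tau=\delta^{2L-2}$. There is an equation (1.1), with partitions into blocks of size $\tau$, such that:*

- *$p,q\le r(L+1)\delta^{2L}$, and $(p,q)=(\delta+1,\delta^2+\delta)$ if $L=r=1$;*
- *$A$ and $B^T$ have full column rank and condition numbers at most $\sqrt2\,\delta$;*
- *$\|X_*\|_2=1$, and for $X_0=0$ and $k=r^2L^3\delta^2$,*

$$\mathbb E\|X_k-X_*\|_2^2\ge\Big(\frac\eta{64}\Big)^{2L}\delta^{2L-1},\qquad\mathbb E\|X_k-X_*\|_{S_4}^4\ge r\Big(\frac\eta{64}\Big)^{4L}\delta^{4L-2}.\tag{4.1}$$

*These bounds hold for GRBK, with $\eta=1$, and for GRABK-c.*

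*Proof.* **Step 1: levels and moves.** Put $\delta_1=\delta$ and $\delta_h=\delta^2$ for $2\le h\le L$. Start with
$$\mathcal R_0=\mathcal C_0=\mathbb R^{\delta_1}\otimes\dots\otimes\mathbb R^{\delta_L}.$$
The spaces $\mathcal R_h,\mathcal C_h$ are obtained from $\mathcal R_{h-1},\mathcal C_{h-1}$ by changing the $h$th factor. On the *merging* side it becomes $\mathbb R$, and on the *splitting* side it becomes $\mathbb R^{\delta_h}\otimes\mathbb R^{\delta_h}$. The merging side is $\mathcal R$ for odd $h$ and $\mathcal C$ for even $h$. Thus $(\dim\mathcal R_h,\dim\mathcal C_h)$ is $(\delta\tau,\delta\tau)$ for $h=0$, and then alternates between $(\tau,\delta^2\tau)$ and $(\delta^2\tau,\tau)$.

A *move* of stage $h$ maps level $h-1$ to level $h$ and acts only on the $h$th factor:

- The merging moves are $e_i^T$, for $i\in[\delta_h]$.
- For $h\ge2$, the splitting moves are $z\mapsto z\otimes e_l$, for $l\in[\delta_h]$.
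- For $h=1$, the splitting moves are $(e_{i'}\otimes e_l)e_{i'}^T$, for $i',l\in[\delta]$.

Every move $W$ is a partial isometry of rank $\tau$. Averaged over the moves of one stage and one side, $W^TW$ and $WW^T$ equal $\tau/\dim$ times the identity on the source and target level, respectively. We extend the moves by zero to $\bigoplus_h\mathcal R_h$ and $\bigoplus_h\mathcal C_h$.

**Step 2: the equation.** First let $r=1$. For each move $W$ on the side $\mathcal R$ and each sign $\sigma=\pm1$, give $A$ a block with rows $(e+\sigma We)^T$. Here $e$ ranges over the $\tau$ coordinate vectors with $We\ne0$. Multiply the blocks of stage 1 by $\sqrt\delta$. Construct $B^T$ in the same way from the side $\mathcal C$, without this scaling. Let $E_0$ be the identity in the block $\mathcal R_0\otimes\mathcal C_0$ and zero elsewhere, and put $C=-AE_0B$.

The rows within a block are orthogonal and have equal norms. Both algorithms therefore satisfy (1.2) with the projectors
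$$P=\tfrac12\big(W^TW+WW^T+\sigma(W+W^T)\big),$$
and with $Q$ formed in the same way from a move $W'$ and a sign $\sigma'$. On each side, the sampling selects a uniform stage, a uniform move of that stage, and a uniform sign.

It follows that $M$ acts on $\mathcal R_h$ as the scalar $c_h\tau/(2L\dim\mathcal R_h)$, where $c_h\in\{1,2\}$ counts the stages adjacent to level $h$. The corresponding formula holds for $N$. Since $A^TA$ and $BB^T$ are multiples of $M$ and $N$, the claims on rank and conditioning follow. In particular, $X_*=-E_0$.

For general $r$, take block diagonal sums of $r$ copies of $A$, $B$ and $E_0$. The error remains block diagonal, and we fix one of its diagonal blocks. With $k_0=r^2L^2\delta^2$, the operator $\Lambda$ acts on its part $\mathcal R_h\otimes\mathcal C_h$ as the scalar
$$c_h^2/(4k_0)\le1/k_0.\tag{4.2}$$

**Step 3: random test vectors.** Divide the $k=Lk_0$ steps into $L$ consecutive windows of length $k_0$. Call a step $j$ in window $h$ *active* if both of its moves belong to stage $h$ of the fixed copy. For $h=1$, also require $i'=i$. A step in window $h$ is active with probability $\delta_h/k_0$.

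Put $\zeta_j=\sigma\sigma'\,e_i\otimes e_l$ for an active step, and $\zeta_j=0$ otherwise. Let $z_h$ be the sum of the $\zeta_j$ over window $h$, and set
$$x=\bigotimes_{h\text{ even}}z_h\in\mathcal R_L,\qquad y=\bigotimes_{h\text{ odd}}z_h\in\mathcal C_L .$$
The $\zeta_j$ are independent and centered, so
$$\mathbb E\|x\|^2\|y\|^2=\prod_h\delta_h=\delta^{2L-1}.\tag{4.3}$$

Pair the $h$th factors of the two sides, so that $E_0=\bigotimes_h\big(\sum_ie_i\otimes e_i\big)$. Then
$$\mathbb E\,x^TE_ky=\sum_{j_1,\dots,j_L}\mathbb E\langle\zeta_{j_1}\otimes\dots\otimes\zeta_{j_L},E_k\rangle,$$
where $j_h$ runs over window $h$. In one term, condition on the moves at the selected steps, all of which must be active. By independence, every other step averages to $I-\eta\Lambda$. At step $j_h$, averaging over the signs gives
$$\mathbb E_{\sigma,\sigma'}[\sigma\sigma'(I-\eta P\otimes Q)]=-\tfrac\eta4(W+W^T)\otimes(W'+W'^T).$$
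On level $h-1$ this acts as $-\frac\eta4W\otimes W'$. The map $W\otimes W'$ turns the $h$th factor of $E_0$ into $e_i\otimes e_l$, which is the unit vector in $\zeta_{j_h}$.

By (4.2), each of the $k_0^L$ terms therefore equals $\prod_h\big(-\eta\delta_h/(4k_0)\big)$ times $k-L$ factors from $[1-2/k_0,1]$. Since $k_0\ge4$, we have $(1-2/k_0)^{k_0}\ge1/16$. Hence
$$|\mathbb E\,x^TE_ky|\ge(\eta/64)^L\delta^{2L-1}.$$
By (4.3) and the Cauchy–Schwarz inequality, each diagonal block satisfies the first bound in (4.1). The second bound follows from Jensen's inequality and summation over the $r$ blocks. ∎

We now combine the two theorems. Let $g_2(p,q,\tau)$ and $g_4(p,q,\tau)$ be the suprema of
$$\frac{\mathbb E\|X_k-X_*\|_2^2}{\|X_0-X_*\|_2^2}\qquad\text{and}\qquad\frac{\mathbb E\|X_k-X_*\|_{S_4}^4}{\|X_0-X_*\|_2^4}$$
for GRBK. They are taken over all equations with a $p\times q$ unknown, all sampling distributions with block sizes at most $\tau$, all $X_0\neq X_*$ and all $k$.

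**Corollary 4.2.** *The following estimates hold.*

(i) *$g_2(p,q,1)\asymp\min\{p,\,q,\,\sqrt{p+q}\}$.*

(ii) *If $L\ge1$ is an integer and $\tau=d^{1-1/L}$, then $g_2(d,d,\tau)\asymp\sqrt{\tau d}$, with constants depending on $L$.*

(iii) *$d\,e^{-c\sqrt{\log d}}\le g_2(d,d,d)\le d$ for an absolute constant $c$.*

(iv) *If $\varepsilon>0$ and $1\le\tau\le d^{1-\varepsilon}$, then $g_4(d,d,\tau)\asymp\tau d$, with constants depending on $\varepsilon$.*

*Proof.* The upper bounds follow from Theorem 3.2 and from $\|E_k\|_2\le\|E_0\|_F$. For the lower bounds, apply Theorem 4.1 with the parameters below, padding $A$ and $B^T$ with zero columns where necessary.

For (i), assume $p\le q$ by transposition. Take $L=r=1$ and $\delta=\min\{p,\lfloor\sqrt q\rfloor\}-1$.

For (ii) and (iii), take $r=1$ and $\delta=\lfloor(d/(L+1))^{1/(2L)}\rfloor$. This gives $g_2\ge128^{-2L}d^{1-1/(2L)}/(L+1)$. For (iii), choose $L=\lceil\sqrt{\log d}\,\rceil$ when $d\ge2$.

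For (iv), fix an integer $L\ge\max\{2,1/\varepsilon\}$, and take
$$\delta=\big\lfloor(\tau/(L+1))^{1/(2L-2)}\big\rfloor,\qquad r=\big\lfloor d/((L+1)\delta^{2L})\big\rfloor .$$
Then $r\ge1$, since $(L+1)\delta^{2L}\le\tau^{L/(L-1)}\le d$, and $r\delta^{4L-2}$ has order $\tau d$.

If one of these choices gives $\delta<2$, the claimed lower bound already holds at $k=0$, with all singular values of $E_0$ equal to one. ∎

**Remark 4.3.** Large growth does not require ill conditioning. Fix $\varepsilon\in(0,1/2)$ and an integer $\delta\ge64^{1/\varepsilon}$. Take $r=1$ and $d=(L+1)\delta^{2L}$, and let $L\to\infty$. The condition numbers of $A$ and $B$ stay bounded. Nevertheless, after $O(\log^3d)$ steps of GRBK, the root mean square spectral norm error is at least $d^{1/2-\varepsilon}$ times the initial error.

**Remark 4.4.** In these examples, the adaptive stepsize of [10] equals the constant stepsize $\eta\tau^2$ whenever the sampled residual is nonzero. Hence (4.1) also holds for GRABK-a.

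## 5. Conclusions

The global randomized Kaczmarz methods can amplify the spectral norm of the error by a power of the dimension while decreasing its Frobenius norm. Independent sampling of rows and columns limits the root mean square amplification to order $(\tau d)^{1/4}$. This order is attained by GRK and at every block size $d^{1-1/L}$. The underlying Schatten 4-norm estimate is sharp for all $\tau\le d^{1-\varepsilon}$.

We have not determined the exact spectral norm growth at the intermediate block sizes. Our upper bound holds at each fixed iteration, and it does not cover the expected maximum over a run or the adaptive stepsize.
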